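# Recall Makes Depth Free: The Sample Complexity of Cascaded Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The exit policy of a model cascade has to be fitted from data. The T-Tamer framework of Yang, Zhang, Morgenstern and Xu computes the optimal policy when the losses of the sub-models follow a known Markov law. It leaves open how many samples the fit needs, and whether a deeper cascade needs more.

We show that the answer depends on recall. Consider $n$ sub-models on a line, with $k$ possible loss values and normalized total cost. Learning a policy within $\varepsilon$ of the online optimum takes $\Theta(nk/\varepsilon^2)$ samples without recall. With recall it takes $\Theta(k/\varepsilon^2)$ samples, for every $n$. Neither bound hides a logarithm. The optimal learner merges cheap consecutive exits before fitting. Without merging, the same fit needs $\Theta(k/\varepsilon^2+nk/\varepsilon)$ samples.

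On any tree with $L$ leaves, the sample complexity with recall is $\tilde\Theta(Lk/\varepsilon^2)$. Allowing skips, or dropping the Markov property, restores a lower bound of $\Omega(nk/\varepsilon^2)$.

## 1 Introduction

A cascade runs a sequence of sub-models on a query and decides after each one whether further computation is worth its cost. Yang et al. (2025a) model this as costly exploration on a directed graph with Markovian losses. They study three topologies: the line, the tree, and the transitive closure of the line. Their policy is fitted on $T$ samples, but their guarantees treat the fitted law as the true one.

This matters because exits are cheap to add. A network of fixed total cost can have an exit after every layer. Each exit brings a new transition matrix to estimate and $k$ new thresholds to set. We therefore ask:

> *Does a cascade with more exits need more data, and does recall change the answer?*

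The question also puts the two regimes on equal terms. Yang et al. compare no-recall policies with the offline optimum and with-recall policies with the online optimum. Here each regime is compared with its own online optimum. One might expect recall to make learning harder, since it enlarges the state from the current loss to a pair of losses. In fact it removes the dependence on depth.

### 1.1 Applications and Prior Work

**Index policies.** For a known law, the optimal policy on a line or tree is an index policy (Weitzman, 1979; Weiss, 1988; Boodaghians et al., 2020; Yang et al., 2025a,b). We use the cost amortization of Weber (1992), Kleinberg et al. (2016) and Gupta et al. (2019). Lemma 4.2 restates that argument and is not new.

**Learning to search and to stop.** For $n$ independent boxes opened in any order, the sample complexity is $\tilde\Theta(n/\varepsilon^2)$ (Guo et al., 2021; see also Fu and Lin, 2020). The closest work is Jin et al. (2024), on stopping without recall. They prove that $O(1/\varepsilon^2)$ samples suffice for independent values and that $\Omega(n/\varepsilon^2)$ are needed for correlated ones. We borrow two of their ideas: bounding regret by a maximal partial sum of errors, and hiding the relevant decision at a random position. Their upper bound relies on independence. Theorem 3.1 shows that it fails for Markov chains with four states.

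**Offline reinforcement learning.** General bounds for policy optimization with stage-dependent transitions grow with the horizon (Li et al., 2024). The nearly horizon-free optimization bounds of Ren et al. (2021) assume the same transitions at every stage. Our transition matrices are arbitrary and unrelated across exits. We know of no earlier depth-independent bound for Markovian search in this setting.

### 1.2 Our Results

The table gives the number of samples needed for expected excess loss $\varepsilon$.

| Setting | Samples | Result |
|---|---|---|
| Line, no recall | $\Theta(nk/\varepsilon^2)$ | Theorem 3.1 |
| Line, recall, plug-in fit | $\Theta(k/\varepsilon^2+nk/\varepsilon)$ | Theorem 4.4 |
| **Line, recall, optimal learner** | $\Theta(k/\varepsilon^2)$ | Theorem 4.5 |
| Line, recall, non-Markov losses | $\Omega(nk/\varepsilon^2)$ | Proposition 4.6 |
| Any tree with $L$ leaves, recall | $\tilde\Theta(Lk/\varepsilon^2)$ | Theorem 5.1 |
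| Transitive closure, recall | $\Omega(nk/\varepsilon^2)$ | Theorem 5.2 |

- **Recall permits merging (§4.2).** With recall, running a few extra cheap exits does little harm. So any line can be replaced by one with $O(1/\varepsilon)$ nodes. Ordinary uniform convergence then gives $\tilde O(k/\varepsilon^3)$ samples.
- **Errors scale with cost (§4.3).** The main work is to reach $k/\varepsilon^2$. We show that the leading estimation error is controlled by the total cost. The number of nodes enters only through a term of order $1/T$.
- **Leaves determine the rate (§5).** The same learner is optimal on every tree, up to a logarithmic factor.

## 2 Problem Formulation

**Notations.** The cascade is a rooted tree with $n\ge2$ nodes and $L$ leaves, so a line has $L=1$. Node $v$ has a known cost $c_v\ge0$ and a random loss $R_v$ in a set $V\subset[0,1]$ of size $k\ge4$. The trade-off weight is absorbed into these quantities. We write $\lesssim$ and $\asymp$ for bounds up to absolute constants.

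**Assumption 2.1 (Cost).** We have $\sum_v c_v\le1$. The root is always probed, so we set its cost to zero.

This is the normalization of Yang et al., who measure cost as a fraction of the backbone's FLOPs.

**Assumption 2.2 (Markov losses).** The unknown law factorizes as $P=\prod_v P_v(R_v\mid R_{\mathrm{parent}(v)})$.

In particular, sibling subtrees are independent given their parent.

**Problem 2.3 (Learning to explore).** A policy may probe a node once its parent has been probed. If it stops after probing the set $O$, it pays $\sum_{v\in O}c_v$ plus a loss. That loss is $\min_{v\in O}R_v$ *with recall*, and the last loss observed *with no recall*. Let $J(\pi)$ be the expected total, and let $\mathrm{OPT}=\min_\pi J(\pi)$ in the given regime.

A learner sees $T$ independent loss vectors from $P$ and outputs a policy $\hat\pi$. The minimax excess loss is
$$\mathcal E_T=\sup_{V,c}\ \inf_{\text{learner}}\ \sup_P\ \mathbb E\,[J(\hat\pi)-\mathrm{OPT}].$$

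Merging nodes leads to a slightly more general model.

**Definition 2.4 (State form).** Node $v$ reveals a finitely supported loss $R_v\in[0,1]$ and a state $Y_v\in[k]$. Let $Z_v$ be the state of its parent, or a constant at the root. The law is $\prod_vP_v(R_v,Y_v\mid Z_v)$.

Assumption 2.2 is the case $Y_v=R_v$.

## 3 On Learning Policies with No Recall

Without recall, every exit is a separate, irrevocable decision that has to be learned.

**Theorem 3.1 (No Recall).** On the line with no recall, $\mathcal E_T\asymp\min\{1,\sqrt{nk/T}\}$.

*Proof.* By backward induction, some optimal policy is a stop/continue table indexed by $(i,R_i)$. There are at most $2^{nk}$ tables, and total losses lie in $[0,2]$. Hoeffding's inequality and a union bound show that the table with least sample loss has expected excess $O(\sqrt{nk/T})$. The lower bound is in Appendix D. ∎

## 4 Learning over a Directed Line

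We allow recall from now on. Sections 4.1 and 4.2 are stated for trees in state form, since §5 reuses them.

### 4.1 The Dynamic Index and Its Empirical Fit

**Definition 4.1 (Index and shares).** Working up from the leaves, put
$$U_v=\min\{R_v,\ W_u: u\text{ a child of }v\}.$$
The *index* $\sigma_v(z)$ is the least $\sigma\ge0$ with $E[(\sigma-U_v)_+\mid Z_v=z]=c_v$. Set
$$a_v=(\sigma_v(Z_v)-U_v)_+,\qquad W_v=U_v+a_v=\max\{\sigma_v(Z_v),U_v\}.$$
We call $a_v$ the *share* of $v$. Note that $\sigma_v\le1+c_v$.

Let $X$ be the least loss seen so far, initially $1$. The *index policy* $\pi^*$ takes the available node of least index, breaking ties by node number. It probes that node if the index is at most $X$, and stops otherwise.

**Lemma 4.2 (Amortization).** For a probed set $O$, put
$$\rho(O)=\min_{v\in O}R_v+\sum_{v\in O}a_v-W_{\rm root}.$$
On every realization, $\rho(O)\ge0$, with equality for the set probed by $\pi^*$. For every policy, $E\rho(O_\pi)=J(\pi)-\mathrm{OPT}$.

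*Proof.* Track $M=\min\{X,\ W_u:u\text{ available}\}$, which starts at $W_{\rm root}$. Probing $v$ replaces $W_v$ by $U_v$, so $M$ falls by at most $a_v$. At the end, $M\le X$. This gives $\rho\ge0$.

If $\pi^*$ probes $v$ and $a_v>0$, then $M=W_v=\sigma_v$, so $M$ falls by exactly $a_v$. When $\pi^*$ stops, $M=X$. This gives equality.

Whether $v$ is probed depends only on information outside its subtree. Hence $E[a_v1\{v\in O\}]=c_vP(v\in O)$, and $E\rho(O_\pi)=J(\pi)-EW_{\rm root}$. Taking $\pi=\pi^*$ shows that $EW_{\rm root}=\mathrm{OPT}$. ∎

Let $\hat P_v(\cdot\mid z)$ be the empirical conditional frequencies, with an arbitrary fixed default for unseen $z$. Let $\hat P=\prod_v\hat P_v$. The **plug-in policy** is the index policy of $\hat P$. It is the natural way to fit the T-Tamer dynamic program.

### 4.2 Merging Cheap Exits

**Algorithm 1 (Merge and Fit, with parameter $\delta$).**

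1. Make the root a *segment*. Split the other nodes into maximal paths in which each node but the last has one child. These are the other segments.
2. Cut each segment greedily into *blocks*. A block takes the next node, and then as many following nodes as fit within an additional cost $\delta$.
3. Replace each block by one node. It has the block's total cost, the block's minimum loss, and the state of the block's last node.
4. Return the plug-in policy of the merged instance.

**Lemma 4.3 (Merging).** There are at most $2L$ segments. The merged instance is in state form, has $m\le2L+1/\delta$ nodes, and has optimum at most $\mathrm{OPT}+L\delta$.

*Proof.* Each segment ends at the root, a leaf, or one of at most $L-1$ branch nodes. Descendants of a block depend on it only through its last state, so the merged law is in state form.

Consider a block that is not last in its segment. Its non-first nodes, together with the first node of the next block, cost more than $\delta$. These sets are disjoint, which bounds $m$.

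Now simulate an optimal policy, but probe a whole block whenever it enters one. By recall, the final loss does not increase. Nothing below a partly used block is probed, so there are at most $L$ such blocks. Each adds cost at most $\delta$. The simulation observes losses inside blocks, but the proof of Lemma 4.2 applies to such policies too. So it does not beat the merged optimum. ∎

### 4.3 Optimal Sample Complexity

**Theorem 4.4 (The Plug-In Policy).** On a line in state form with $m$ nodes,
$$\mathbb E[J(\hat\pi)-\mathrm{OPT}]\lesssim\sqrt{k/T}+mk/T .$$
On the unmerged $n$-node line, its worst-case excess is $\asymp\min\{1,\sqrt{k/T}+nk/T\}$.

The proof is in Appendices A, B and D. Its idea is as follows. Estimating the law perturbs the mean share of node $i$ away from $c_i$. Along a fresh trajectory, these perturbations add up like a random walk whose variance is proportional to the total cost (Lemma A.3). This bounds the regret as measured by the empirical law. Regret is nonnegative and small, so transferring it to the true law costs only $O(k/T)$ per node.

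**Theorem 4.5 (Depth Is Free).** On the line with recall,
$$\mathcal E_T\asymp\min\{1,\sqrt{k/T}\}\qquad\text{for every }n.$$
Algorithm 1 with $\delta=\sqrt{k/T}$ attains this rate in polynomial time.

*Proof.* We may assume $T\ge k$. Lemma 4.3 gives $m\le2+\sqrt{T/k}$. By Theorem 4.4, the excess is $\lesssim\delta+\sqrt{k/T}+mk/T\lesssim\sqrt{k/T}$. The lower bound is the case $L=1$ of Theorem 5.1. ∎

The upper bound counts only states, not loss values. With a single state, it shows that $O(1/\varepsilon^2)$ samples suffice for independent boxes in a fixed order, whatever their number and support sizes.

**Remark (Arbitrary costs).** On the line, dropping the bound on total cost loses at most a factor $O(\log T)$. Whenever the optimal policy continues, its expected remaining cost is at most $1$. So each node it probes costs at most $1$, and it spends more than $2$ further units with probability at most $1/2$. It therefore spends more than $3j$ with probability at most $2^{-j}$. Delete the nodes beyond cumulative cost $3j$, rescale by $1/(3j)$, and take $j=\lceil\log_2(2T)\rceil$.

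The Markov property cannot be dropped.

**Proposition 4.6.** On the line with recall and arbitrary joint laws, $\mathcal E_T\gtrsim\min\{1,\sqrt{nk/T}\}$. This holds even if an optimal policy is promised to compare $X$ with a threshold depending only on $(i,R_i)$.

## 5 Extension: Learning over General DAGs

### 5.1 Directed Tree

**Theorem 5.1 (Trees).** For every tree with $L$ leaves,
$$\min\{1,\sqrt{Lk/T}\}\ \lesssim\ \mathcal E_T\ \lesssim\ \sqrt{Lk/T}\,\ln(3T).$$
Algorithm 1 attains the upper bound with $\delta=\ln(3T)\sqrt{k/(LT)}$.

Thus subdividing the branches of a cascade does not change its statistical difficulty, while adding branches does. The proof is in Appendices C and D.

### 5.2 Transitive Closure of a Directed Line

Here the losses form a Markov chain, and the policy may jump to any later node $v$ at cost $c_v$. Every exit can now be bought separately, so the line behaves like a tree with $n-1$ leaves.

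**Theorem 5.2 (Skipping).** With skips and recall, $\mathcal E_T\gtrsim\min\{1,\sqrt{nk/T}\}$.

The dependence on $n$ is tight up to a logarithm. Some optimal policy is a table mapping $(i,R_i,X)$ to the next action. Minimizing sample loss over these tables gives excess $O(\sqrt{nk^2\log n/T})$.

## 6 Conclusion

With recall, a Markovian line of any depth is as easy to learn as a line of two nodes. Removing recall, removing the Markov property, or allowing skips each restores a linear dependence on depth. Two gaps remain: the logarithm for trees, and the dependence on $k$ with skips. Our upper bounds assume that the quantized losses are exactly Markov, and we have not tested the learner on real workloads.

## Appendix A: More Details on the Empirical Law

**Notations.** Superscript $j$ refers to training sample $j$. Variables without a superscript refer to a fresh sample. With the data fixed, $E$ and $\hat E$ denote expectation under $P$ and $\hat P$. The symbol $\mathbb E$ also averages over the data. Conditioning $\hat E$ on $Z_v=z$ means running the empirical kernels downward from $z$.

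Put $\mu_v(z)=P(Z_v=z)$ and $N_v(z)=\#\{j:Z_v^j=z\}$. Sums over $z$ omit states with $\mu_v(z)=0$.

The quantities $\sigma_v,U_v,W_v,a_v,\rho$ are **always defined using the true indices**, even inside $\hat E$. The basic error is
$$\eta_v(z)=\hat E[a_v\mid Z_v=z]-c_v.$$
Given $Z_v=z$, the share $a_v$ lies in an interval of length $1$. Hence $|\eta_v|\le1$.

The first lemma is the classical sufficiency of transition counts (compare Diaconis and Freedman, 1980).

**Lemma A.1 (Resampling).** Let $\mathcal N$ record, for each $v$, the counts of the triples $(Z_v^j,R_v^j,Y_v^j)$. Given $\mathcal N$, each training sample has law $\hat P$.

Moreover, fix a function $f$ of the subtree at $v$. Put $\theta=E[f\mid Z_v=z]$ and $\hat\theta=\hat E[f\mid Z_v=z]$.

(a) If $f$ lies in an interval of length $1$, then $\mathbb E(\hat\theta-\theta)^2\le2/(T\mu_v(z))$.

(b) If $0\le f\le1$, then $\mathbb E(\theta-2\hat\theta)_+\le2/(T\mu_v(z))$.

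*Proof.* The likelihood depends only on $\mathcal N$, so the data are conditionally uniform among arrays with these counts. Build such an array from the root down. For each $(v,z)$, deal the prescribed outcomes to the samples with $Z_v^j=z$. The number of possible deals does not depend on earlier deals. So the deals are uniform and independent, and each sample follows $\hat P$.

Let $N=N_v(z)$. If $N\ge1$, it follows that $\hat\theta$ is the conditional expectation, given $\mathcal N$, of the average of $f$ over these $N$ samples. Jensen's inequality gives
$$\mathbb E[(\hat\theta-\theta)^2\mid N]\le\operatorname{Var}(f\mid Z_v=z)/N.$$
For (b) we may assume $\theta>0$. Use $(\theta-2\hat\theta)_+\le(\theta-\hat\theta)^2/\theta$ and $\operatorname{Var}f\le\theta$. If $N=0$, both quantities are at most $1$. Both claims now follow from $\mathbb E[1/\max(N,1)]\le2/(T\mu_v(z))$. ∎

For the next two lemmas, let $1,\dots,s$ be a path in which each node but the last has one child. Let $C\le1$ be its total cost.

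**Lemma A.2 (Shares).** For each $i$, $\ E\big[a_i\sum_{l=i}^sa_l\mid Z_i\big]\le2c_i$.

*Proof.* Replace $R_s$ by $U_s$, which changes no share. Write $a_i=\int_0^{\sigma_i}1\{U_i\le x\}\,dx$, and fix $x<\sigma_i$. Let $t\ge i$ be the first node with $R_t\le x$. Unrolling Definition 4.1 shows that $U_i\le x$ exactly when $t$ exists and $\sigma_l(Z_l)\le x$ for all $i<l\le t$. This event is known once node $t$ is revealed.

On this event, $W_{l+1}\le x<R_l$ for $i\le l<t$, so $U_l=W_{l+1}$. The shares telescope:
$$\sum_{l=i}^ta_l=W_i-U_t\le\sigma_i\le1+c_i.$$
The shares after $t$ have conditional mean at most $\sum_{l>i}c_l$. Therefore
$$E\Big[1\{U_i\le x\}\sum_{l\ge i}a_l\Bigm|Z_i\Big]\le2P(U_i\le x\mid Z_i).$$
Integrating over $x<\sigma_i$ gives $2c_i$. ∎

**Lemma A.3 (Accumulated error).**
$$\mathbb E\max_{t\le s}\Big|\sum_{i\le t}\eta_i(Z_i)\Big|\lesssim\sqrt{Ck/T}+sk/T.$$

*Proof.* Define
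$$\bar\eta_i(z)=\frac1{T\mu_i(z)}\sum_j1\{Z_i^j=z\}(a_i^j-c_i).$$
By Lemma A.1, $\mathbb E[\bar\eta_i(z)\mid\mathcal N]=\frac{N_i(z)}{T\mu_i(z)}\eta_i(z)$. Cauchy–Schwarz and Lemma A.1(a) give
$$\mathbb E\Big|\Big(1-\frac{N_i(z)}{T\mu_i(z)}\Big)\eta_i(z)\Big|\le\frac{\sqrt2}{T\mu_i(z)}.$$
Weighted by $\mu_i(z)$ and summed over $i$ and $z$, these terms total at most $\sqrt2\,sk/T$. By Jensen's inequality, it now suffices to bound the maximum with $\bar\eta$ in place of $\eta$.

Put
$$w_i^j=\frac{1\{Z_i^j=Z_i\}}{\mu_i(Z_i)},\qquad F^j(t)=\sum_{i\le t}a_i^jw_i^j,\qquad G^j(t)=\sum_{i\le t}c_iw_i^j.$$
Then $\sum_{i\le t}\bar\eta_i(Z_i)=\frac1T\sum_j(F^j(t)-G^j(t))$. Given the fresh sample, the $F^j$ are i.i.d., nonnegative and nondecreasing. So are the $G^j$, and the two families have the same mean.

Any such family satisfies the standard bound (compare van der Vaart and Wellner, 1996)
$$\mathbb E\max_t\Big|\sum_j\big(F^j(t)-\mathbb EF^j(t)\big)\Big|\le4\sqrt{T\,\mathbb EF^1(s)^2}.\tag{1}$$
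To see this, symmetrize with random signs, at the cost of a factor $2$. Write $F^j(t)=F^j(s)\Pr(t_j\le t)$ for independent auxiliary times $t_j$. Move the expectation over these times outside the maximum. Then sort the samples by $t_j$ and apply Doob's $L^2$ inequality.

It remains to average the second moments over the fresh sample. For $i\le l$,
$$E[w_i^jw_l^j]=\frac{P(Z_i=Z_i^j,\ Z_l=Z_l^j)}{\mu_i(Z_i^j)\,\mu_l(Z_l^j)}\le\frac1{\mu_i(Z_i^j)}.$$
By Lemma A.2,
$$\mathbb EF^1(s)^2\le2\sum_i\mathbb E\Big[\frac{a_i^1\sum_{l\ge i}a_l^1}{\mu_i(Z_i^1)}\Big]\le4Ck.$$
Similarly, $\mathbb EG^1(s)^2\le2Ck$. Apply (1) to both families, conditionally on the fresh sample, and average. ∎

## Appendix B: More Details from the Directed Line

Number the nodes $1,\dots,m$. Put $X_i=\min\{1,R_1,\dots,R_{i-1}\}$, $Z_{m+1}=Y_m$ and $W_{m+1}=\infty$. For a function $h(x,y)$, write
$$P_ih(x,z)=E[h(\min\{x,R_i\},Y_i)\mid Z_i=z].$$
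Let $\operatorname{Var}_ih(x,z)$ be the corresponding variance, and define $\hat P_ih$ using $\hat P$.

### B.1 A One-Step Comparison

**Lemma B.1.** Let $h$ take values in $[-1,1]$. Suppose it depends on the data only through the $\sigma$-field $\mathcal G$ generated by the states $Y_i^j$ and the outcomes at nodes after $i$. Put
$$\xi=\big(|\hat P_ih-P_ih|-\tfrac15\operatorname{Var}_ih\big)_+.$$
Then $\mathbb E\,\xi(X_i,Z_i)\lesssim k/T$, and pointwise
$$\pm\hat P_ih\le\ln P_ie^{\pm h}+\xi.\tag{2}$$

*Proof.* Fix $(x,z)$. In this proof, $P_i[\cdot]$ averages over $(r,y)\sim P_i(\cdot\mid z)$. Put
$$f(r,y)=h(\min\{x,r\},y)-P_ih(x,z),\qquad v=P_i[f^2].$$
Then $|f|\le2$ and $v\le1$.

For $t\ge-2$ we have $e^t\ge(1+t/2)^2$. Hence $P_i[e^{\pm f}]\ge1+v/4\ge e^{v/5}$, which proves (2).

For the expectation bound, define
$$\beta=T\mu_i(z),\qquad w(y)=\frac{N_{i+1}(y)}{T\mu_{i+1}(y)},\qquad\chi=P_i[(w-1)^2],$$
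$$\Gamma=\frac1\beta\sum_j1\{Z_i^j=z\}f(R_i^j,Y_i^j).$$
By the Markov property, the pairs $(Z_i^j,R_i^j)$ are independent given $\mathcal G$. Each follows its conditional law given $Y_i^j$. Bayes' rule and Cauchy–Schwarz give
$$|\mathbb E[\Gamma\mid\mathcal G]|=|P_i[fw]|=|P_i[f(w-1)]|\le\sqrt{v\chi},$$
$$\operatorname{Var}(\Gamma\mid\mathcal G)\le\frac{P_i[f^2w]}\beta\le\frac{v+2\sqrt{v\chi}}\beta\le\frac{2v+\chi}\beta.$$
With $u=\chi+1/\beta$, we obtain $\mathbb E[\Gamma^2\mid\mathcal G]\le2vu+u^2$. We claim that
$$\mathbb E[(2|\Gamma|-v/5)_+\mid\mathcal G]\le15u.$$
If $v\le u$, this follows from Cauchy–Schwarz. If $v>u$, use $(t-v/5)_+\le5t^2/(4v)$.

Next,
$$|\hat P_ih-P_ih|\le2|\Gamma|+2\cdot1\{N_i(z)<\beta/2\}.$$
The last event has probability at most $4/\beta$, by Chebyshev's inequality. So $\mathbb E\,\xi(x,z)\le15\,\mathbb E\chi+23/\beta$, uniformly in $x$. Finally, average over $z$ and use
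$$\sum_z\mu_i(z)\,\mathbb E\chi=\sum_y\mu_{i+1}(y)\,\mathbb E(w(y)-1)^2\le k/T.\qquad∎$$

### B.2 Proof of the Upper Bound in Theorem 4.4

**Step 1: three value functions.** With expectations conditioned on $Z_i=z$, define
$$\Phi_i(x,z)=E\min\{x,W_i\},\qquad g_i=x-\Phi_i,\qquad d_i=E(\sigma_i-\max\{x,U_i\})_+.$$
Define $\tilde\Phi_i,\tilde g_i,\tilde d_i$ by the same formulas with $\hat E$, keeping the true indices. Checking the possible orders of $x,U_i,\sigma_i$ gives
$$\min\{x,W_i\}+(\sigma_i-\max\{x,U_i\})_+=a_i+\min\{x,R_i,W_{i+1}\}.$$
Taking expectations under each law yields
$$\Phi_i+d_i=c_i+P_i\Phi_{i+1},\qquad\tilde\Phi_i+\tilde d_i=c_i+\eta_i+\hat P_i\tilde\Phi_{i+1}.\tag{3}$$
If $x\ge\sigma_i(z)$, then $d_i=\tilde d_i=0$. Otherwise $g_i=\tilde g_i=0$.

Let $\hat\Phi_i$ be the analogue of $\Phi_i$ for $\hat P$ with *its own* indices. By (3) for that law, $\hat\Phi_i=\min\{x,\ c_i+\hat P_i\hat\Phi_{i+1}\}$, and the plug-in policy takes a minimizing action.

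Let $\hat\tau$ and $\tau^*$ be the first nodes left unprobed by $\hat\pi$ and $\pi^*$, with value $m+1$ if there is none. From now on, evaluate all functions at $(X_i,Z_i)$. Put
$$\Delta=\sum_{i<\hat\tau}d_i+g_{\hat\tau},\qquad\tilde\Delta=\sum_{i<\hat\tau}\tilde d_i+\tilde g_{\hat\tau}.$$
Telescoping (3) gives $J(\hat\pi)-\mathrm{OPT}=E\Delta$. Also $\Delta\le2$, since $d_i\le c_i$.

**Step 2: two submartingales.** Let $h_i=\tilde\Phi_i-\hat\Phi_i\in[-1,1]$. By Step 1,
$$h_i=\eta_i-\tilde d_i+\hat P_ih_{i+1}\quad(i<\hat\tau),\qquad h_{\hat\tau}=-\tilde g_{\hat\tau},$$
$$h_i\ge\eta_i+\hat P_ih_{i+1}\quad(i<\tau^*),\qquad h_{\tau^*}\ge0.$$
The function $h_{i+1}$ depends on the data only through $\hat P_{i+1},\dots,\hat P_m$. So Lemma B.1 applies to it. Call the resulting error $\xi_i$, and put
$$S_i=\sum_{l<i}\eta_l,\qquad D_i=\sum_{l<i}\tilde d_l,\qquad\Xi_i=\sum_{l<i}\xi_l,\qquad B=\max_i|S_i|+\Xi_{m+1}.$$
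Lemmas A.3 and B.1 give
$$\mathbb EB\lesssim\sqrt{k/T}+mk/T.\tag{4}$$

Now fix the data, and let time $i$ be the moment just before node $i$ of the fresh sample is revealed. The quantities $S_{i+1},D_{i+1},\Xi_{i+1}$ are already known at time $i$. By (2), under the true law:

- $\exp(h_i+S_i-D_i+\Xi_i)$ is a submartingale up to time $\hat\tau$;
- $\exp(-h_i-S_i+\Xi_i)$ is a submartingale up to time $\tau^*$.

Stop both processes also at the first $i$ with $|S_{i+1}|+\Xi_{i+1}>1$. This is a stopping time. The stopped processes are at most $e^2<8$, and the extra stop does not occur when $B\le1$. Using $e^B\le1+2B$ on $[0,1]$, optional stopping gives
$$e^{h_1}\le E[e^{B-\tilde\Delta};B\le1]+8P(B>1)\le Ee^{-\tilde\Delta}+8EB,$$
$$e^{-h_1}\le E[e^{B};B\le1]+8P(B>1)\le1+8EB.$$
Since $e^{h_1}+e^{-h_1}\ge2$, adding these gives
$$E[1-e^{-\tilde\Delta}]\le16\,EB.\tag{5}$$

**Step 3: the true regret.** Put $H=\sum_{i\le m}[(d_i-2\tilde d_i)_++(g_i-2\tilde g_i)_+]$. The integrands defining $d_i$ and $g_i$ lie in $[0,2]$, and $(X_i,Z_i)$ is independent of the data. So Lemma A.1(b) gives $\mathbb EH\lesssim mk/T$.

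We have both $\Delta\le2\tilde\Delta+H$ and $\Delta\le2$. Therefore
$$\Delta\le2\min\{\tilde\Delta,1\}+H\le4(1-e^{-\tilde\Delta})+H.$$
Taking expectations and applying (4) and (5) completes the proof. ∎

## Appendix C: More Details from the Directed Tree

Work on the merged tree, which has $m$ nodes. Put $A=\sum_va_v$ and $\Lambda_Q=\sum_vE_Q[a_v\mid Z_v]$ for $Q\in\{P,\hat P\}$.

**Lemma C.1 (Tails).** We have $Ee^{A/2}\le3$ and $\mathbb E\hat E\exp(\Lambda_{\hat P}/7)\le2$.

*Proof.* Fix $x\in[0,2]$, and call $v$ *high* if $\sigma_v(Z_v)>x$. The *cluster* of $v$ consists of $v$ and the descendants reachable from it through nodes that are not high. Then $U_v\le x$ exactly when the cluster of $v$ contains a loss at most $x$.

Reveal the root's cluster. Then repeatedly reveal the cluster of an available high node. When $v$ is entered, nothing in its subtree has been revealed. So $U_v\le x$ has conditional probability $p_v=Q(U_v\le x\mid Z_v)$. For $\lambda=\pm1$, it follows that
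$$E_Q\exp\sum_{v\text{ high}}\big(\lambda1\{U_v\le x\}-(e^\lambda-1)p_v\big)\le1.$$
Average over uniform $x\in[0,2]$ and apply Jensen's inequality:
$$E_Q\exp\tfrac12\big(\lambda A-(e^\lambda-1)\Lambda_Q\big)\le1.$$

Taking $Q=P$ and $\lambda=1$ proves the first claim, since $\Lambda_P\le1$. By Lemma A.1, also $\mathbb E\hat Ee^{A/2}\le3$. Now take $Q=\hat P$ and $\lambda=-1$. Cauchy–Schwarz gives $\mathbb E\hat E\exp\big((1-e^{-1})\Lambda_{\hat P}/4\big)\le\sqrt3$, which implies the second claim. ∎

**Proof of the upper bound in Theorem 5.1.** Put $\ell=\ln(3T)$ and $K=1+7\ell$. We may assume $\ell\sqrt{Lk/T}\le1$. Lemma 4.3 then gives $mk\lesssim T$.

For a fixed finite class $\mathcal F$ of functions with values in $[0,K]$,
$$\mathbb E\max_{f\in\mathcal F}(Ef-2\hat Ef)_++\mathbb E\max_{f\in\mathcal F}(\hat Ef-2Ef)_+\lesssim\frac{K\ln(2|\mathcal F|)}T.\tag{6}$$
With sample averages in place of $\hat E$, this is the multiplicative Chernoff bound and a union bound. Lemma A.1 and Jensen's inequality transfer it to $\hat E$.

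*From true to empirical regret.* An index policy is determined by the order of its $mk$ indices among themselves and the values in $V\cup\{1\}$. So there are $\exp(O(mk\ell))$ such policies. Apply (6) to the functions $\min\{\rho(O_\pi),K\}$. Since $\rho\le1+A$, Lemma C.1 bounds the truncation error by $O(1/T)$. Thus
$$\mathbb E\,E\rho(O_{\hat\pi})\lesssim\mathbb E\,\hat E\rho(O_{\hat\pi})+mk\ell^2/T.\tag{7}$$

*Bounding the empirical regret.* Let $S_\eta=\max_O|\sum_{v\in O}\eta_v(Z_v)|$, over sets $O$ closed under taking parents. Let $\hat J$ denote expected loss under $\hat P$. As in Lemma 4.2, every policy satisfies
$$\hat E\rho(O_\pi)=\hat J(\pi)+\hat E\sum_{v\in O_\pi}\eta_v(Z_v)-\hat EW_{\rm root}.$$
The left side vanishes for $\pi^*$, and $\hat J(\hat\pi)\le\hat J(\pi^*)$. Subtracting gives
$$\hat E\rho(O_{\hat\pi})\le2\hat ES_\eta.\tag{8}$$

*Back to the true law.* Round $\eta\in[-1,1]^{mk}$ to a grid of mesh $1/(mT)$. This changes $S_\eta$ by at most $1/T$ and leaves $\exp(O(mk\ell))$ possibilities. Apply (6) to the resulting functions, truncated at $K$. Since $S_\eta\le1+\Lambda_{\hat P}$, Lemma C.1 again controls the truncation. Thus
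$$\mathbb E\,\hat ES_\eta\lesssim\mathbb E\,ES_\eta+mk\ell^2/T.\tag{9}$$

Each set $O$ meets each segment in a prefix. There are at most $2L$ segments, with costs $C_p$ summing to at most $1$. Lemma A.3 therefore gives
$$\mathbb E\,ES_\eta\lesssim\sum_p\sqrt{C_pk/T}+mk/T\lesssim\sqrt{Lk/T}+mk/T.$$
Combine this with (7)–(9) and Lemma 4.3. The total excess is
$$\lesssim L\delta+\sqrt{Lk/T}+(L+1/\delta)k\ell^2/T\lesssim\ell\sqrt{Lk/T}.\qquad∎$$

## Appendix D: More Details on the Lower Bounds

Some constructions give several symbols the same loss. To fit Problem 2.3, perturb these losses to distinct values in $[0,1]$. This changes every excess loss by an arbitrarily small amount.

We use Assouad's method (Tsybakov, 2009) in the following form.

**Lemma D.1.** Suppose that for each $\gamma\in(0,1/4]$ there are laws $P_\theta$, $\theta\in\{\pm1\}^d$, with two properties.

1. Laws differing in one coordinate have KL divergence $O(\gamma^2/d)$.
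2. Each policy has numbers $f_\alpha\in[0,1]$, not depending on $\theta$, such that its excess under $P_\theta$ is $\gtrsim\frac\gamma d\sum_\alpha|f_\alpha-1\{\theta_\alpha=1\}|$.

Then $\mathcal E_T\gtrsim\min\{1,\sqrt{d/T}\}$.

*Proof.* Take $\gamma$ to be a small constant times $\min\{1,\sqrt{d/T}\}$. By Pinsker's inequality, $T$ samples from neighboring laws are within total variation $1/2$. For uniform $\theta$, each summand then has mean at least $1/4$. ∎

**No recall (Theorem 3.1).** Use the symbols *wait* and *dead* with loss $1$, *zero* with loss $0$, and $k-3$ labels with loss $1/2$. Every non-root node costs $c=1/(4n)$.

Draw a position $I\in[n-1]$ and a label $z$ uniformly, so $d=(n-1)(k-3)$. Nodes before $I$ show *wait*, and node $I$ shows $z$. With probability $1/2+c+\gamma\theta_{I,z}$, all later nodes show *zero*. Otherwise they all show *dead*. This is a Markov chain.

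Given $(I,z)$, stopping at $I$ has total loss $1/2+(I-1)c$, and stopping earlier is worse. Probing node $I+1$ changes the expected total by $-\gamma\theta_{I,z}$, and going further only adds cost. Let $f_{I,z}$ be the conditional probability of probing node $I+1$. Property 2 follows. Neighboring laws differ only in a coin whose bias changes by $2\gamma$ and which is tossed with probability $1/d$. This gives property 1. ∎

**Non-Markov losses (Proposition 4.6).** Draw $(I,z)$ as above, but give the labels loss $1$. Node $I$ shows $z$, and all other nodes before $n$ show *wait*. Only node $n$ has a cost, equal to $1/2$. It shows *zero* with probability $1/2+\gamma\theta_{I,z}$, and *dead* otherwise.

An optimal policy stops at $I$ if $\theta_{I,z}=-1$, and otherwise runs to the end. This has the promised threshold form. Let $f_{I,z}$ be the conditional probability of probing node $n$. Both properties follow as before. ∎

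**Trees and skips (Theorems 5.1 and 5.2).** Call the leaves of the tree *trials*. With skips, call all non-root nodes trials. Let $q$ be the number of trials. Each trial costs $c=1/(4q)$, and other nodes are free.

Draw $z$ uniformly from $\lfloor k/2\rfloor$ labels, so $d=q\lfloor k/2\rfloor$. Each node shows a pair $(z,b)$, which has loss $b\in\{0,1\}$. Non-trials have $b=1$. Given $z$, each trial $v$ independently has $b=0$ with probability $p_v=c(1+\gamma\theta_{v,z})$. Every symbol reveals $z$, so the law is Markov in either topology. Neighboring laws have divergence $O(c\gamma^2/k)=O(\gamma^2/d)$.

Condition on $z$. Call $v$ *good* if $\theta_{v,z}=1$, and *bad* otherwise. Let $r_v$ be the probability that the policy probes $v$ before seeing any zero. Its loss is at least
$$1-\sum_vr_v(p_v-c)=1+c\gamma\sum_{v\text{ bad}}r_v-\frac\gamma{1+\gamma}P(\text{the first zero found is at a good trial}).$$
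Compare this with the policy that probes the good trials in order until it finds a zero. That policy is feasible in both topologies, and its loss is $1-\frac\gamma{1+\gamma}P(\text{some good trial is zero})$. So the excess is at least
$$c\gamma\sum_{v\text{ bad}}r_v+\frac\gamma{1+\gamma}\sum_{v\text{ good}}P(v\text{ is the only zero and is not probed}).$$

Let $f_{v,z}$ be the probability that the policy probes $v$ when every node shows $(z,1)$. All trials other than $v$ have $b=1$ with probability at least $1/2$. Hence $r_v\ge f_{v,z}/2$, and each probability in the last sum is at least $p_v(1-f_{v,z})/2$. Averaging over $z$, the excess is at least
$$\frac\gamma{8d}\sum_{v,z}|f_{v,z}-1\{\theta_{v,z}=1\}|.$$
Apply Lemma D.1 with $q=L$ for trees and $q=n-1$ for skips. ∎

**The unmerged plug-in policy (Theorem 4.4).** The term $\sqrt{k/T}$ follows from the tree bound with $L=1$. For the other term, use the symbols of the no-recall construction. Give the labels loss $1$, keep *dead* as the largest loss after perturbation, and make the non-root costs positive but arbitrarily small.

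Choose $d=\min\{T,(n-1)(k-3)\}$ pairs $(I,z)$, and give each probability $1/T$. With the remaining probability, every node shows *wait*. After a label, a fair coin decides whether the remaining nodes all show *zero* or all show *dead*.

A given pair appears exactly once in the data, followed by *dead*, with probability $\frac12(1-1/T)^{T-1}\ge1/(2e)$. In that case the empirical law predicts no gain after that label. The plug-in policy then stops no later than node $I$ on that pair, and forgoes an expected gain of $1/2$. Summing over the pairs, its expected excess is arbitrarily close to or above $d/(4eT)$, which is $\gtrsim\min\{1,nk/T\}$. ∎
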